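\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\exc}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Jm}{J^{\mathsf{mod}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Overfitting of (PAC) Bayesian Classification with Gaussian Process Priors: Inconsistency on Ordinary Data and a Sharp Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian and PAC-Bayes classifiers based on a label-flipping noise model are known to be inconsistent in the worst case over priors and sources. The known examples use a discrete prior over infinitely many specially designed predictors. We show that the same failure occurs for standard continuous priors on ordinary data. With a Gaussian process prior of finite smoothness (Laplace, Mat\'ern, infinitely wide ReLU network), in any dimension, the posterior is inconsistent for every fixed regularization parameter $\lambda$ whenever the label probability passes continuously through $1/2$. So is the Bayes classifier that averages over the posterior. With the squared-exponential kernel, in contrast, both are consistent for every $\lambda>0$. For Mat\'ern priors we determine the regularization path of each individual source. It has a single transition from overfitting to consistency, located by a universal free energy and by the distribution of the noise level alone.
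\end{abstract}

\section{Introduction}

Suppose we learn a classifier $h=\sign f$ from a sample $S$ of $m$ noisy examples. We place a Gaussian process prior $\Pi$ on $f$, and model each label as $h(x)$ flipped with an unknown probability $\eta$. This is a standard robust model for Gaussian process classification \cite{KG,HHD}. Zhu, Ohannessian and Srebro \cite{ZOS} showed that its empirical Bayes posterior is the case $\lambda=1$ of the PAC-Bayes rule
\begin{equation}\label{rule}
\hat Q_\lambda(S)=\arg\min_{Q:\,L_S(Q)\le 1/2}\ mH(L_S(Q))+\lambda\,\KL(Q\Vert\Pi),
\end{equation}
where $L_S$ is the zero-one training error and $H$ is the binary entropy.

Does this rule learn? In the worst case over priors it does not. Gr\"unwald and Langford \cite{GL} found the first inconsistent example. The exact worst-case limiting error was obtained for two-part-code MDL in \cite{ZS}, and for \eqref{rule} in \cite{ZOS}. However, all these lower bounds use a discrete prior on infinitely many predictors whose errors are conditionally independent, together with a source built around them. They say nothing about the continuous priors that are the reason for using PAC-Bayes. We address two questions.
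\begin{itemize}
\item[(a)] Does inconsistency occur for the priors that are in use, on ordinary low-dimensional data? Does averaging over the posterior remove it?
\item[(b)] For a \emph{given} prior and a \emph{given} source, which values of $\lambda$ overfit, and on which inputs?
\end{itemize}

We obtain the following answers.
\begin{itemize}
\item Every Gaussian prior of finite smoothness overfits, at every $\lambda$, unless the label probabilities are bounded away from $1/2$. This holds for \eqref{rule}, for the profile and full Bayesian posteriors, and for the Bayes classifier itself (Theorem~\ref{rough}). On sources with a noise exponent, the limiting excess error is within a constant factor of that of the worst possible prior (Theorem~\ref{order}).
\item Very smooth priors, including the squared-exponential kernel, are consistent for every $\lambda>0$ and every label distribution (Theorem~\ref{smooth}).
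\item For Mat\'ern priors, the log marginal likelihood per example has a universal limit (Theorem~\ref{free}). A critical curve separates the inputs on which the posterior overfits from those on which it learns (Theorem~\ref{where}). Each source has one critical value $\lambda_c$, with overfitting below it and consistency above it (Theorem~\ref{path}).
\end{itemize}

Several earlier works are close in spirit. Gr\"unwald and van Ommen \cite{GO} showed experimentally that heteroscedastic noise can mislead Bayesian linear regression. Coram and Lalley \cite{CL} used self-similarity and subadditivity of the marginal likelihood to prove \emph{consistency} of a well-specified step-function prior on the line. Kernel regression with finitely smooth kernels is inconsistent when it is made to interpolate or nearly interpolate \cite{RZ,HHLS}. Here nothing forces a close fit: the Bayesian estimates the noise level and chooses to overfit. Our transition is a version, for Gaussian fields in any dimension, of the localization transition of a random copolymer \cite{GHLO,BH,BHO}, which has also been studied for the lattice free field \cite{GiL}. We are not aware of an earlier use of this link in classification.

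Section~\ref{setup} gives the definitions, Sections~\ref{sec3} and~\ref{sec4} the results, and Section~\ref{overview} the proof ideas. The appendices contain the full proofs.

\section{Formal Setup}\label{setup}

Logarithms are natural, and $\sign 0=1$. A source $\D$ is a distribution on $\Omega\times\{\pm1\}$, where $\Omega=[0,1]^d$. Its input marginal $P$ is always assumed to have a density $p$. Let $\theta(x)=\E[y\mid x]$, let $h^*=\sign\theta$, and let $L^*=L(h^*)$ be the least possible population error. We write
\[
\exc(h)=L(h)-L^*=\int_{h\ne h^*}|\theta|\,dP,\qquad M(t)=P(|\theta|\le t).
\]
For a distribution $Q$, the quantities $L(Q),L_S(Q),\exc(Q)$ are averages over $h\sim Q$. The source is \emph{regular} if $L^*>0$ and $M(0)=0$. It has a \emph{Massart margin} if $M(t)=0$ for some $t>0$. A learner is \emph{consistent} on $\D$ if $\E_S\exc\to0$ as $m\to\infty$, and it \emph{overfits} if $\liminf\E_S\exc>0$.

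\paragraph{Priors.} Under $\Pi$, $h=\sign f$ for a centered Gaussian process $f$ with a fixed continuous kernel $K$. Its reproducing kernel Hilbert space $(\cH,\|\cdot\|)$ is assumed dense in $L^2(\Omega)$. Shifting $\Pi$ by $g\in\cH$ costs $\KL=\|g\|^2/2$. Taking for $g$ a large multiple of an approximation to $h^*$ gives
\begin{equation}\label{approach}
\inf\{L(Q):\KL(Q\Vert\Pi)<\infty\}=L^*.
\end{equation}
A learner that overfits therefore loses to a fixed competitor of finite complexity.

\paragraph{Rules.} Let
\begin{equation}\label{legendre}
\bar H(t)=H(\min\{t,\tfrac12\})=\inf_{b\ge0}\{bt+\log(1+e^{-b})\},
\end{equation}
and consider the two objectives of \cite{ZOS}, normalized by $m$:
\[
J_\lambda(Q)=\bar H(L_S(Q))+\tfrac\lambda m\KL(Q\Vert\Pi),\qquad
\Jm_\lambda(Q)=\E_Q\bar H(L_S(h))+\tfrac\lambda m\KL(Q\Vert\Pi).
\]
By concavity $\Jm_\lambda\le J_\lambda$. Since $\Pi$ is symmetric, $\hat Q_\lambda$ minimizes $J_\lambda$.

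\begin{definition}
A \emph{$\lambda$-rule} is a map $S\mapsto Q_S$ with $\Jm_\lambda(Q_S)\le\inf J_\lambda+o(1)$, uniformly in $S$. A \emph{$\lambda$-posterior} is $dQ_S\propto w_m(mL_S(h))\,d\Pi$, where $w_m$ is positive, non-increasing and log-convex, and
\[
\max_{0\le k\le m}\left|\tfrac\lambda m\log w_m(k)+\bar H(k/m)\right|\to0 .
\]
Its \emph{vote} is the classifier $x\mapsto\sign\E_{Q_S}h(x)$.
\end{definition}

The rule $\hat Q_\lambda$ is a $\lambda$-rule. So is every $\lambda$-posterior, since it minimizes an objective within $o(1)$ of $\Jm_\lambda$. The profile posterior, $w_m(k)=e^{-m\bar H(k/m)/\lambda}$, is a $\lambda$-posterior. So is the full Bayesian posterior of \cite{ZOS},
\[
w_m(k)=\int_0^{1/2}\eta^k(1-\eta)^{m-k}\big(\eta^\lambda+(1-\eta)^\lambda\big)^{-m/\lambda}\mu(d\eta),
\]
for any fixed finite measure $\mu$ with support $[0,\frac12]$. Indeed, this $w_m$ is a mixture of decreasing exponentials. Substituting $\eta=1/(1+e^{b/\lambda})$ and applying Laplace's principle with \eqref{legendre} gives the limit, which is uniform by monotonicity. (We restrict to $\eta\le\frac12$ because otherwise $h$ and $-h$ receive equal weight.)

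At $\lambda=1$ this is ordinary Bayesian inference with noise prior $\mu$. The \emph{Bayes classifier}, which predicts the label of larger predictive probability, is the vote obtained with $(1-2\eta)\mu(d\eta)$ in place of $\mu$. A vote has excess error at most $2\exc(Q_S)$, so consistency passes from a posterior to its vote. Overfitting need not.

\section{Finitely Smooth Priors Overfit, and Very Smooth Priors Do Not}\label{sec3}

We call $K$ a \emph{Sobolev kernel} if $\cH=W^{s,2}(\Omega)$, with equivalent norms, for some $s>d/2$. Examples are the Laplace and Mat\'ern kernels, and the covariance of an infinitely wide deep ReLU network on a coordinate patch of the sphere \cite{BB,HHLS}.

\begin{theorem}[Inconsistency]\label{rough}
Let $K$ be a Sobolev kernel, and let $\D$ be a regular source with $0<p_{\min}\le p\le p_{\max}<\infty$.
\begin{enumerate}
\item If $\D$ has no Massart margin, then for every $0<\lambda<\infty$, every $\lambda$-rule overfits, and so does the vote of every $\lambda$-posterior.
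\item If $\D$ has a Massart margin, they overfit for all small $\lambda$ and are consistent for all large $\lambda$.
\end{enumerate}
\end{theorem}

For example, let $x$ be uniform on $[0,1]$ and $\Pr(y=1\mid x)=x$, so that $h^*$ is a threshold. The Bayes classifier with kernel $e^{-|x-x'|}$ and a uniform prior on $\eta$ never learns this threshold. The same holds for any logistic model whose decision boundary cuts $\Omega$. The next result gives the size of the effect.

\begin{theorem}[Limiting excess error]\label{order}
In the setting of Theorem~\ref{rough}, suppose $c_1t^\alpha\le M(t)\le c_2t^\alpha$ on $(0,1]$, with $\alpha,c_1>0$. There are $c,C>0$ such that for every $\lambda\ge1$ and every $\lambda$-rule,
\[
c\,\lambda^{-1-\alpha}\le\liminf_m\E\,\exc(Q_S)\le\limsup_m\E\,\exc(Q_S)\le C\,\lambda^{-1-\alpha}.
\]
The upper bound holds, with the same $C$, for every prior satisfying \eqref{approach}, Gaussian or not.
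\end{theorem}

In the example $\alpha=1$, so the limiting excess error is of order $\lambda^{-2}$.

No finite amount of smoothness helps, but a rapidly decaying spectrum does. Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $K$ on $L^2(\Omega)$. For dyadic $r$, let $v(r)$ be the infimum over shifts $u$ of the least eigenvalue of the kernel matrix on $(u+r\mathbb Z^d)\cap[0,1)^d$. We call $K$ \emph{rapidly decaying} if, for some constant $a>0$,
\[
\sum_{j>ar^{-d}}\mu_j=o(v(r))\quad\text{as }r\to0 .
\]

\begin{theorem}[Consistency]\label{smooth}
If $K$ is rapidly decaying, then for every $0<\lambda<\infty$, every $\lambda$-rule is consistent on every source. The kernel $\exp(-|x-x'|^2/2\ell^2)$ is rapidly decaying for every $\ell>0$ and every $d$.
\end{theorem}

For this kernel, ordinary Bayes is consistent however wrong its noise model is. This reverses the ordering known for ridgeless regression, where polynomial spectra are tempered and faster decay is catastrophic \cite{Mal}.

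\section{The Exact Regularization Path for Mat\'ern Priors}\label{sec4}

In this section $K$ is a Mat\'ern kernel, with spectral density proportional to $(\kappa^2+|\xi|^2)^{-s}$ for some $\kappa>0$ and $s>d/2$. No bounds on $p$ are needed. We begin with a fixed noise level $\eta=1/(1+e^\beta)$, for which the posterior is
\[
dQ^\beta=Z_\beta^{-1}e^{-\beta mL_S(h)}d\Pi .
\]

\begin{theorem}[Universal free energy]\label{free}
There is a continuous function $G:[0,\infty)\times[0,1]\to[0,\infty)$, depending only on $s$ and $d$, such that for every source and every $\beta\ge 0$,
\[
\tfrac1m\log Z_\beta\longrightarrow-\beta L^*+\int G(\beta,|\theta|)\,dP\qquad\text{in }L^1 .
\]
For $\beta>0$ there is a number $\theta_c(\beta)$ such that $G(\beta,t)>0$ if and only if $t<\theta_c(\beta)$. For a constant $c=c(s,d)>0$,
\[
c\min\{\beta,1\}\le\theta_c(\beta)\le\tanh(\beta/2),\qquad\lim_{\beta\to\infty}\theta_c(\beta)=1 .
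\]
\end{theorem}

The term $G$ is the log-likelihood gained by fitting noise, net of its prior cost. The curve $\theta_c$ determines where this gain is taken.

\begin{theorem}[Where the posterior overfits]\label{where}
Let $\beta>0$ and $P(A)>0$, and put $\delta_m(A)=\E_S\E_{Q^\beta}P(h\neq h^*\mid A)$. If $|\theta|>\theta_c(\beta)$ on $A$, then $\delta_m(A)\to0$. If $|\theta|<\theta_c(\beta)$ on $A$, then $\liminf\delta_m(A)>0$.
\end{theorem}

Since $\tanh(\beta/2)=1-2\eta$, only inputs that are noisier than the model believes can be overfitted. We now return to rules that estimate $\eta$. Write $\mathrm{kl}$ for the divergence between two Bernoulli laws, and set
\[
\Gamma(\lambda)=\sup_{\beta\ge0}\Big\{\lambda\int G(\beta,|\theta|)\,dP-\mathrm{kl}\Big(L^*\Big\Vert\frac1{1+e^{\lambda\beta}}\Big)\Big\},\qquad
\lambda_c=\sup\{\lambda:\Gamma(\lambda)>0\}.
\]

\begin{theorem}[Sharp transition]\label{path}
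Let $\D$ be regular.
\begin{enumerate}
\item For $0<\lambda<\lambda_c$, every $\lambda$-rule overfits, and so does the vote of every $\lambda$-posterior.
\item For $\lambda_c<\lambda<\infty$, they are all consistent.
\item Always $\lambda_c>0$. We have $\lambda_c<\infty$ if and only if $\D$ has a Massart margin. If $|\theta|$ is constant, then $\lambda_c\le1$.
\end{enumerate}
\end{theorem}

Thus $\lambda_c$ depends on the source only through the law of $|\theta(x)|$. The shape of the decision boundary plays no role, and neither does the length scale of the kernel.

\paragraph{Open Questions.} We have no closed form for $G$, and we do not treat $\lambda=\lambda_c$. Below $\lambda_c$ we bound the test error but do not prove that it converges. The analogy with the copolymer \cite{BHO} suggests that $\theta_c(\beta)<\tanh(\beta/2)$ strictly. We have not proved this.

\section{Overview of the Proofs}\label{overview}

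All our lower bounds go through the \emph{gain}
\[
\Gamma_m(\lambda)=H(L^*)-\E_S\inf_QJ_\lambda(Q).
\]
A standard exponential-moment inequality \cite{Zh,Cat} shows that a positive gain forces disagreement with $h^*$ on a set of positive probability (Appendix~\ref{appA}).

\medskip\noindent\fbox{\parbox{0.97\linewidth}{\textbf{Gaussian priors vs.\ the worst-case construction.} In \cite{GL,ZS,ZOS} the gain comes from one lucky predictor among exponentially many. Here it comes from the scale invariance of the sign. A Sobolev process can be squeezed close to zero on a region, and then given any sign on each small cell of that region, at a bounded cost per cell. Following the majority label on a cell with $n$ nearly random labels saves about $\sqrt n$ errors. For a large constant $n$, this pays for the cell at any fixed temperature. The comparison is of Imry--Ma type \cite{IM}.}}
\medskip

Appendix~\ref{appB} carries out this construction. Appendix~\ref{appC} shows that posterior samples are nearly constant just below the spacing of the data. A tight cluster of wrong labels therefore turns the whole vote around, and such clusters occur with positive density. For rapidly decaying kernels, the same estimate places posterior samples near a class of VC dimension $o(m)$.

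Appendix~\ref{appD} proves that the free energy exists. We first show that the posterior never uses a smooth shift of size $\sqrt m$, which makes the length scale irrelevant. We may then shorten the length scale until distant blocks decouple, and conclude by superadditivity.

\section{Summary}

The inconsistency of Bayesian classification does not require an adversarial prior or an adversarial source. It occurs for standard finitely smooth Gaussian priors on smoothly overlapping classes, and it survives posterior averaging. For Mat\'ern priors it is a phase transition with a universal critical curve, and a sufficiently smooth prior removes it. These statements concern the zero-one loss and its label-flipping likelihood. Gaussian process classification with a smooth link, such as the probit, is not scale invariant, and is consistent under standard conditions \cite{GR}.

\appendix

\section{Bounds That Hold for Every Prior}\label{appA}

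We write $\KL(Q)$ for $\KL(Q\Vert\Pi)$ and $|A|$ for Lebesgue measure. We use the variational formula $\log\E_\Pi e^F=\sup_Q\{\E_QF-\KL(Q)\}$ and its consequence
\begin{equation}\label{DV}
\E_S\E_{Q_S}F\le\E_S\KL(Q_S)+\log\E_\Pi\E_Se^F .
\end{equation}
We also use, for every $t>0$,
\begin{equation}\label{disexc}
\exc(h)\ge t\,\big(P(h\ne h^*)-M(t)\big).
\end{equation}
On a regular source, non-vanishing disagreement with $h^*$ therefore implies overfitting.

Since $J_\lambda(\Pi)\le\log2$, every $\lambda$-rule has $\KL(Q_S)\le m/\lambda$ for large $m$. By \eqref{approach}, $\inf J_\lambda\le H(L^*)+o_P(1)$, and so $\liminf\Gamma_m\ge0$. The slopes of the two chords of $\bar H/\lambda$ at $L^*$ are
\[
\beta_-=\frac{\log2-H(L^*)}{\lambda(1-L^*)}\ \le\ \beta_+=\frac{H(L^*)}{\lambda L^*}.
\]
Put $\tau_+=\tanh(\beta_+/2)$ and $V=\{|\theta|\le\tau_+\}$.

\begin{lemma}\label{general}
Let $\Pi$ satisfy \eqref{approach}, and let $Q_S$ be a $\lambda$-rule.
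\begin{enumerate}
\item[(i)] If $\E_S\E_{Q_S}|L_S(h)-L(h)|\to0$, the rule is consistent.
\item[(ii)] If $0<L^*<\frac12$, then $\Gamma_m(\lambda)\le\lambda(\cosh\beta_+-1)\,\E_S\E_{Q_S}P(V\cap\{h\ne h^*\})+o(1)$.
\item[(iii)] If $0<L^*<\frac12$, then $\limsup\E\,\exc(Q_S)\le\frac{\sinh\beta_+}{\sinh\beta_-}\,\beta_+M(\beta_+)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The case $L^*=\frac12$ is trivial. Otherwise, uniform continuity gives $\E_S\E_{Q_S}\bar H(L(h))\le H(L^*)+o(1)$, and concavity gives $\bar H(L(h))\ge H(L^*)+\lambda\beta_-\exc(h)$.

(ii) and (iii). Let $\Delta(h)=L_S(h^*)-L_S(h)$. By independence of the examples,
\begin{equation}\label{anneal}
\E_Se^{\beta m\Delta(h)}=(1+\psi_\beta(h))^m,\qquad\psi_\beta(h)=\sinh\beta\int_{h\ne h^*}\big(\tanh(\beta/2)-|\theta|\big)dP .
\end{equation}
By concavity, $H(L^*)-\bar H(L_S(h))\le\lambda\max_\pm\beta_\pm\Delta(h)+\lambda\beta_+|L_S(h^*)-L^*|$. The function $F=m\max_\pm\beta_\pm\Delta-m\max_\pm\psi_{\beta_\pm}$ has $\E_Se^F\le2$. Hence \eqref{DV} gives
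\[
\Gamma_m\le H(L^*)-\E\Jm_\lambda(Q_S)+o(1)\le\lambda\,\E_S\E_{Q_S}\max_\pm\psi_{\beta_\pm}(h)+o(1).
\]
For (ii), use $\psi_{\beta_\pm}\le(\cosh\beta_+-1)P(V\cap\{h\ne h^*\})$. For (iii), note that $\tau_+-|\theta|\le\tau_+\mathbf 1\{|\theta|\le2\tau_+\}-|\theta|/2$, so that
\[
\psi_{\beta_\pm}(h)\le\tau_+M(2\tau_+)\sinh\beta_+-\tfrac12\exc(h)\sinh\beta_- .
\]
Now use $\liminf\Gamma_m\ge0$ and $2\tau_+\le\beta_+$.
\end{proof}

\section{Lower Bounds for Sobolev Kernels}\label{appB}

Let $\nu=s-d/2$ and $\bar s=\lceil s\rceil$. Mesh sizes are dyadic, and an \emph{$r$-cell} is a dyadic cube of side $r$. Let $T_r$ be the $L^2$ projection onto functions that are polynomials of degree less than $\bar s$ on each $r$-cell. We use two standard estimates. For $g\in\cH$, and for a fixed smooth $\phi$ supported in a unit cube,
\begin{align}
\|g-T_rg\|_{L^2}&\le Cr^s\|g\|,\label{jackson}\\
\Big\|\sum_{z\in\mathbb Z^d}c_z\,\phi\big(\tfrac{\cdot-u}r-z\big)\Big\|^2&\le Cr^{-2\nu}\sum_zc_z^2\qquad\text{for every shift }u.\label{bumps}
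\end{align}
At integer orders these are the Bramble--Hilbert lemma and a rescaling of disjoint bumps. The general case follows by interpolation between orders $0$ and $\bar s$.

\begin{lemma}[Fitting noise at linear cost]\label{cheap}
Let $K$ be a Sobolev kernel and $0<p_{\min}\le p\le p_{\max}$.
\begin{enumerate}
\item[(a)] There is $C_0=C_0(K,p_{\min},p_{\max})$ with the following property. If $0<\tau\le\frac1{30}$ and $M(\tau)>0$, there are distributions $Q_S$ such that, for large $m$,
\[
\E L_S(Q_S)\le L^*-\tau M(\tau),\qquad\KL(Q_S)\le C_0\tau^2M(\tau)\,m .
\]
\item[(b)] For every $\eps>0$ there are $Q_S$ with $\E L_S(Q_S)\le\eps$ and $\KL(Q_S)\le C_\eps m$ for large $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Squeezing.} Fix a finite union $A$ of dyadic cubes, and let $\mu_j^A$ be the eigenvalues of $K$ on $L^2(A)$. They are the squared singular values of the embedding $\cH\to L^2(A)$. By \eqref{jackson}, $\mu^A_j\le C\rho^{2s}$ whenever $j>\bar s^d|A|\rho^{-d}$, for all small dyadic $\rho$. Grouping the indices by $\rho=2^ir$ and using $2s>d$, we get for small $r$
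\[
\Lambda:=\sum_j\log(1+r^{-2s}\mu^A_j)\le O(\log\tfrac1r)+C|A|r^{-d}\sum_{i\in\mathbb Z}2^{-id}\log(1+C2^{2si})\le C'|A|r^{-d},
\]
where $C'$ depends only on $K$. Let $dQ_0\propto\exp(-\frac12r^{-2s}\int_Af^2)\,d\Pi$. This is a centered Gaussian law whose variances are at most those of $\Pi$. It satisfies
\[
\KL(Q_0)\le\frac\Lambda2,\qquad\E_{Q_0}\int_Af^2=\sum_j\frac{\mu^A_j}{1+r^{-2s}\mu^A_j}\le r^{2s}\Lambda\le C'|A|r^{2\nu}.
\]

\emph{Choosing signs.} Let $\phi$ be smooth, positive on the open unit cube and zero elsewhere. Let $\phi_U$ be its rescaling to an $r$-cell $U\subset A$. For $x\in U$ put $\gamma(x)=Q_0(|f(x)|<ar^\nu\phi_U(x))$. By Chebyshev's inequality, for each $t>0$,
\[
\int_A(1-\gamma)\,dx\le|A|\big(|\{x\in\Omega:\phi(x)\le t\}|+C'/(at)^2\big).
\]
So for each $\zeta>0$ we can choose $a$, independently of $A$ and $r$, such that $\int_A\gamma\,dP\ge(1-\zeta)P(A)$.

Given $\eps>0$, choose a smooth $g_0$ that vanishes on $A$ and is a large multiple of an approximation to $h^*$ elsewhere, so that for all $r$,
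\[
\int_{\Omega\setminus A}\theta\;\E_{Q_0}\sign(f+g_0)\,dP\ge\int_{\Omega\setminus A}|\theta|\,dP-\eps .
\]
Let $Q_S$ be $Q_0$ shifted by $g=g_0+ar^\nu\sum_U\sigma_U\phi_U$, where $\sigma_U=\sign\sum_{x_i\in U}y_i\gamma(x_i)$. Since $Q_0$ is centered, \eqref{bumps} gives for small $r$
\begin{equation}\label{cost}
\KL(Q_S)=\KL(Q_0)+\tfrac12\|g\|^2\le C(1+a^2)|A|r^{-d}.
\end{equation}
By symmetry of $Q_0$, we have $\E_{Q_S}h=\sigma_U\gamma$ on $U$. Therefore
\begin{equation}\label{corr}
\sum_{x_i\in A}y_i\,\E_{Q_S}h(x_i)=\sum_U\Big|\sum_{x_i\in U}y_i\gamma(x_i)\Big| .
\end{equation}

\emph{Part (a).} Take $\zeta=\frac12$, and the largest $r$ with $p_{\max}mr^d\le(30\tau)^{-2}$. Generate $y_i$ as a fair sign with probability $1-|\theta(x_i)|$, in which case we call $i$ free, and as $h^*(x_i)$ otherwise. Condition on the inputs and on the free indices, and let $n_U$ be the number of inputs in $U$. Adding a constant to a symmetric variable does not decrease its mean absolute value. So by the Khintchine and Cauchy--Schwarz inequalities, the term of $U$ in \eqref{corr} has conditional mean at least
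\[
\frac12\Big(\sum_{\text{free }x_i\in U}\gamma(x_i)^2\Big)^{1/2}\ge\sum_{\text{free }x_i\in U}\frac{\gamma(x_i)}{2\sqrt{n_U}} .
\]
Given $x_i\in U$, we have $\E n_U\le1+p_{\max}mr^d\le(20\tau)^{-2}$. By Jensen's inequality, the mean of \eqref{corr} is at least
\[
10\tau m\int_A(1-|\theta|)\gamma\,dP\ge m\Big(5\tau P(A)-\int_A|\theta|\,dP\Big).
\]
Adding the contribution of $\Omega\setminus A$,
\[
1-2\E L_S(Q_S)\ge1-2L^*+5\tau P(A)-2\int_A|\theta|\,dP-\eps .
\]
Choose $A$ close to $\{|\theta|\le\tau\}$ and $\eps$ small. The last three terms then total at least $2\tau M(\tau)$, and $P(A)\le2M(\tau)$. Since $r^{-d}\le2^dp_{\max}(30\tau)^2m$, the bound on $\KL$ follows from \eqref{cost}.

\emph{Part (b).} Take $A=\Omega$, $g_0=0$, $\zeta=\eps<1$, and the largest $r$ with $p_{\max}mr^d\le\eps$. Counting only cells that contain one input, \eqref{corr} has mean at least $(1-\eps)^2m$.
\end{proof}

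\begin{proof}[Proof of Theorems~\ref{rough} and~\ref{order}]
Suppose there is no Massart margin, and take $\tau=\min\{\frac1{30},H'(L^*)/(2C_0\lambda)\}$. Bounding $\bar H$ by its tangent at $L^*$, Lemma~\ref{cheap}(a) gives
\begin{equation}\label{gain}
\liminf\Gamma_m(\lambda)\ge\tfrac12H'(L^*)\,\tau M(\tau)>0 .
\end{equation}
With or without a margin, Lemma~\ref{cheap}(b) with $\eps=L^*/2$ gives $\liminf\Gamma_m(\lambda)>0$ for small $\lambda$. In both cases the rule overfits by Lemma~\ref{general}(ii) and \eqref{disexc}, and the vote overfits by Lemma~\ref{vote} below. With a margin, $M(\beta_+)=0$ for large $\lambda$, and Lemma~\ref{general}(iii) gives consistency.

For Theorem~\ref{order}, note that $\tau$ and $\beta_\pm$ are all of order $1/\lambda$ when $\lambda\ge1$. The upper bound is Lemma~\ref{general}(iii). By \eqref{gain} and Lemma~\ref{general}(ii), the expected disagreement with $h^*$ is eventually at least $c'\lambda^{-\alpha}$. Apply \eqref{disexc} with $t$ a small multiple of $1/\lambda$.
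\end{proof}

\section{The Vote, and Rapidly Decaying Kernels}\label{appC}

\begin{lemma}\label{lowrank}
Let $T$ be an orthogonal projection on $L^2(\Omega)$, and let $\Sigma$ be the covariance operator of $f-Tf$ under $\Pi$. If $\KL(Q)\le k$, then for every dyadic $r$ and every $0<\delta<1$,
\[
\E_Q\big|\{\sign f\ne\sign Tf\}\big|\le\frac{kr^d+1}{\log(1/\delta)}+\frac{2\tr\Sigma+4k\|\Sigma\|}{\delta^2v(r)} .
\]
\end{lemma}

\begin{proof}
On a shifted lattice of $r^{-d}$ points, $f$ is the sum of independent $N(0,v(r))$ variables and an independent Gaussian vector. Conditionally on that vector, the events $|f(x)|\le\delta\sqrt{v(r)}$ are independent and have probability at most $\delta$. Their number $Y$ thus satisfies $\log\E_\Pi\delta^{-Y}\le r^{-d}\log2$. Applying the variational formula and averaging over shifts, the first term bounds $\E_Q|\{|f|\le\delta\sqrt{v(r)}\}|$.

Elsewhere, a difference of signs requires $|f-Tf|>\delta\sqrt{v(r)}$. Since $-\log(1-x)\le2x$ on $[0,\frac12]$,
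\[
\log\E_\Pi\exp\frac{\|f-Tf\|_{L^2}^2}{4\|\Sigma\|}\le\frac{\tr\Sigma}{2\|\Sigma\|}.
\]
Hence $\E_Q\|f-Tf\|_{L^2}^2\le2\tr\Sigma+4k\|\Sigma\|$. Markov's inequality gives the second term.
\end{proof}

\subsection{Overfitting of the vote}

\begin{lemma}\label{flat}
Let $K$ be a Sobolev kernel. For all $B,\eps>0$ there is $\rho>0$ with the following property. If $\KL(Q)\le Bm$ and $mr^d\le\rho$, then $\E_Q|\{h\ne\bar h\}|\le\eps$, where $\bar h$ is the majority value of $h$ on each $r$-cell.
\end{lemma}

\begin{proof}
By \eqref{bumps}, any vector $c$ of values on a lattice of mesh $r_0$ has an interpolant of squared norm at most $Cr_0^{-2\nu}|c|^2$. The least such squared norm is the quadratic form of the inverse kernel matrix. Hence $v(r_0)\ge r_0^{2\nu}/C$.

For $T=T_{r_1}$, \eqref{jackson} gives $\|\Sigma\|\le Cr_1^{2s}$. Decompose $I-T_{r_1}$ into the orthogonal projections $T_{r'/2}-T_{r'}$ with $r'\le r_1$. Each has rank $O(r'^{-d})$ and covariance norm $O(r'^{2s})$, so $\tr\Sigma\le Cr_1^{2\nu}$.

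Apply Lemma~\ref{lowrank} at the mesh $r_0$ with $2^{-d}<mr_0^d\le1$. Choosing first $\delta$ and then the ratio $r_1/r_0$ small, independently of $m$, makes its bound at most $\eps/2$.

Finally, let $x$ be uniform on $\Omega$ and $x'$ uniform on its $r$-cell, where $r\le r_1$. On an axis-parallel line within an $r_1$-cell, $T_{r_1}f$ vanishes identically or has fewer than $\bar s$ zeros. Changing one coordinate at a time, we see that its signs at $x$ and $x'$ differ with probability at most $d\bar s\,r/r_1$. This also bounds the distance from $\sign T_{r_1}f$ to a classifier that is constant on $r$-cells. It is at most $\eps/2$ for small $\rho$.
\end{proof}

\begin{lemma}\label{vote}
Let $K$ be a Sobolev kernel, let $\D$ be regular, and suppose $\liminf\Gamma_m(\lambda)>0$. Then the vote of every $\lambda$-posterior overfits.
\end{lemma}

\begin{proof}
We use an insertion argument of the kind familiar from percolation. Fix $L^*<t_1<t_2<\frac12$. By log-convexity, $-\log w_m$ increases on $[0,t_1m]$ at least as fast as its average rate on $[t_1m,t_2m]$, and this average has a positive limit. So there is $b>0$ such that, for large $m$,
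\begin{equation}\label{slope}
w_m(k+N)\le e^{-bN}w_m(k)\qquad\text{whenever }k+N\le t_1m .
\end{equation}

\emph{A planted sample.} Let $N$ and $\rho$ be constants to be chosen, and take $r$ with $2^{-d}\rho<mr^d\le\rho$. Split $V$ into at most $2r^{-d}$ pieces, according to the $r$-cell and the value of $h^*$. Draw a test point $x\sim P(\cdot\mid V)$, and let $A$ be its piece. Draw $x_1',\dots,x_N'$ independently from $P(\cdot\mid A)$, all with the wrong label $-h^*(x)$. Insert them at random positions into an independent sample $S_0\sim\D^{m-N}$, and call the result $S$.

Let $k_0(h)$ count the errors of $h$ on $S_0$, and let $dQ_0\propto w_m(k_0(h))\,d\Pi$. This is a $\lambda$-posterior for $S_0$. Define
\[
q=Q_0\big(h(x)\ne h^*(x)\big),\qquad z=Q_0\big(h(x_i')\ne h(x)\text{ for some }i,\ \text{ or }\ k_0(h)+N>t_1m\big).
\]
By Lemma~\ref{general}(ii), $P(V)>0$ and eventually $\E q\ge c$, with $c>0$ independent of $N$ and $\rho$. Hence $\Pr(q\ge c/2)\ge c/2$. Fix $N$ with $e^{-bN}\le c/8$.

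The normalizer of $Q_0$ is at least $e^{-m(H(L^*)+o_P(1))/\lambda}$, so $Q_0(k_0+N>t_1m)\to0$ in probability. The points $x,x_1',\dots,x_N'$ share a cell, and each has law $P(\cdot\mid V)$. Thus
\[
\E z\le(N+1)\,\E\,\E_{Q_0}P(h\ne\bar h\mid V)+o(1).
\]
By Lemma~\ref{flat} and absolute continuity of $P$, we can fix $\rho$ so that eventually $\Pr(z\ge c/8)\le c/8$.

Passing from $Q_0$ to $Q_S$ multiplies the weight of each $h$ by a factor of at most one. Outside the event defining $z$, this factor is $1$ if $h(x)\ne h^*(x)$. It is at most $e^{-bN}$ otherwise, by \eqref{slope}. So the wrong prediction at $x$ has unnormalized weight at least $q-z$, and the right one at most $e^{-bN}+z$. The vote is therefore wrong at $x$ with probability at least $3c/8$.

\emph{Removing the planting.} Let $n_A$ be the number of inputs of $S$ in $A$, and let $Y=n_A/(mP(A))$. Summing over pieces,
\[
\E Y\le1+\frac{2Nr^{-d}}{mP(V)}=O(1).
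\]
So for a constant $C$, with probability at least $c/4$ the vote is wrong at $x$ and $Y\le C$. Under $\D$, a wrong label has conditional probability at least $(1-\tau_+)/2$ on $V$. The density of the planted law of $(x,S)$ with respect to $P(\cdot\mid V)\otimes\D^m$ is thus at most
\[
\frac{\binom{n_A}N}{\binom mN}\Big(\frac2{(1-\tau_+)P(A)}\Big)^N\le\Big(\frac{2Y}{1-\tau_+}\Big)^N .
\]
Under $P(\cdot\mid V)\otimes\D^m$, the vote therefore differs from $h^*(x)$ with probability at least $\frac c4\big(\frac{1-\tau_+}{2C}\big)^N$. Apply \eqref{disexc}.
\end{proof}

\subsection{Proof of Theorem~\ref{smooth}}

Fix $\eps>0$. Take $r$ with $2^{-d}\eps m<r^{-d}\le\eps m$, and let $n=\lceil ar^{-d}\rceil$. Let $T$ project on the first $2n$ eigenfunctions, and put $h'=\sign Tf$. Both $\tr\Sigma$ and $n\|\Sigma\|$ are at most $\sum_{j>n}\mu_j=o(v(r))$. Apply Lemma~\ref{lowrank} with $k=m/\lambda$, letting $m\to\infty$ and then $\delta\to0$. Since $P$ has a density, we obtain $\E_S\E_{Q_S}P(h\ne h')\to0$.

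Let $Y$ count the training inputs at which $h\ne h'$. For $t>0$, the function $F=tY-me^tP(h\ne h')$ has $\E_Se^F\le1$. By \eqref{DV}, $\limsup\E_S\E_{Q_S}Y/m\le1/(\lambda t)$. Since $t$ is arbitrary, this limit is zero.

The classifiers $h'$ lie in a class of VC dimension at most $2n$. The VC inequality now gives
\[
\limsup\E_S\E_{Q_S}|L_S(h)-L(h)|\le\limsup C\sqrt{n/m}\le C\sqrt{a\eps}.
\]
Let $\eps\to0$ and apply Lemma~\ref{general}(i).

It remains to check the squared-exponential kernel. Let $N=1/r$. In one dimension, the functions $e^{-x^2/2\ell^2}(x/\ell)^k/\sqrt{k!}$ form an orthonormal basis of $\cH$. In $d$ dimensions we take their products. Keeping the terms with all degrees below $N'=(d+1)N$ leaves pointwise variance at most $d\,\ell^{-2N'}/N'!$. Since $N'!\ge(N!)^{d+1}$,
\[
\sum_{j>N'^d}\mu_j\le C^N(N!)^{-(d+1)} .
\]
On $N$ points of spacing $1/N$ in $[0,1]$, the absolute coefficients of the $j$th Lagrange polynomial sum to at most $(2N)^{N-1}/(j!\,(N-1-j)!)\le(4e)^N$. So any vector $c$ of values has an interpolant of the form $e^{-x^2/2\ell^2}q(x)$, with $\deg q<N$ and squared norm at most $C^NN!\,|c|^2$. The $d$-dimensional kernel matrix is a Kronecker product, so $v(r)\ge(C^NN!)^{-d}$. The ratio of the two bounds tends to zero. \qed

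\section{The Free Energy of Mat\'ern Priors}\label{appD}

Let $K_\kappa(x-x')=\int e^{i\xi\cdot(x-x')}\widehat K_\kappa(\xi)\,d\xi$, where $\widehat K_\kappa(\xi)=(\kappa^2+|\xi|^2)^{-s}$. Fix $\beta$, and write $Z(K,S)$ for $Z_\beta$. Let $K[X]$ be the kernel matrix on the inputs, which are almost surely distinct.

Multiplying $K$ by a positive constant does not change $Z$. Adding or deleting an example changes $\log Z$ by at most $\beta$. By bounded differences, it therefore suffices to prove that $\frac1m\E\log Z$ converges. Comparing Gaussian densities gives
\begin{equation}\label{compare}
K'\preceq K\quad\Longrightarrow\quad\log Z(K',S)\le\log Z(K,S)+\tfrac12\log\frac{\det K[X]}{\det K'[X]} .
\end{equation}
In particular, if $e^{-\eps}K\preceq K'\preceq e^\eps K$, the two values of $\log Z$ differ by at most $\eps|S|$.

\subsection{The length scale is irrelevant}

\begin{lemma}\label{scale}
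For every source and all $\kappa<\kappa'$, we have $\E\log Z(K_\kappa,S)-\E\log Z(K_{\kappa'},S)=o(m)$.
\end{lemma}

\begin{proof}
Write $K=K_\kappa\succeq K'=K_{\kappa'}$, and let $\cH$ be the space of $K$ on $\Omega$. For $g\in\cH$ put $\hat\alpha_g(\xi)=\langle g,e^{-i\xi\cdot}\rangle$. If $g=\sum\alpha_jK(\cdot,x_j)$, this is $\sum\alpha_je^{-i\xi\cdot x_j}$. By density, $\|g\|^2=\int|\hat\alpha_g|^2\widehat K$ for all $g$. Define
\[
B(g)=\int|\hat\alpha_g|^2\,\widehat K\cdot\big(\widehat K/\widehat K'-1\big)\,d\xi .
\]
The last factor is bounded and vanishes at infinity. Weak convergence of $g$ gives pointwise, locally bounded convergence of $\hat\alpha_g$. So $B$ is weakly continuous on bounded sets, that is, a compact quadratic form.

For $g=\sum\alpha_jK(\cdot,x_j)$ we have $\alpha^\top K'[X]\alpha\ge\max\{\|g\|^2-B(g),\,(\kappa/\kappa')^{2s}\|g\|^2\}$. For each $\eps$, $B\le\eps\|\cdot\|^2$ on a subspace of finite codimension. Hence the log-determinant ratio in \eqref{compare} is $o(m)$, uniformly in $X$. This proves one direction.

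For the other, let $u\in\mathbb R^m$ be the vector of values of $f$, and let $g_u\in\cH$ be its minimum-norm interpolant. Viewed as a combination of translates of $K$ on $\mathbb R^d$, $g_u$ has squared $K'$-norm $\|g_u\|^2+B(g_u)$. So $u^\top K'[X]^{-1}u\le u^\top K[X]^{-1}u+B(g_u)$. As $\det K'[X]\le\det K[X]$, this gives
\[
Z(K',S)\ge Z(K,S)\;\E_{Q^\beta}\,e^{-B(g_u)/2},
\]
where $Q^\beta$ is the posterior under $K$. It is enough to show, for each $\eps>0$, that $Q^\beta(B(g_u)<\eps m)\ge\frac12$ with probability tending to one.

The likelihood depends only on the direction of $u$. So $\|g_u\|^2$ is $\chi^2_m$ under $Q^\beta$, as it is under $\Pi$, and $Q^\beta(\|g_u\|>2\sqrt m)\le\frac14$. It remains to keep $g_u/\sqrt m$ out of the weakly compact set $\mathcal C=\{g:\|g\|\le2,\ B(g)\ge\eps\}$.

Let $g_0\in\mathcal C$, so $g_0\neq0$. Choose $\delta>0$ with $\beta P(0<|g_0|<2\delta)<\|g_0\|^2/16$. Since $\cH$ embeds compactly in $C(\Omega)$,
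\[
\mathcal N=\{g:\|g\|\le2,\ \|g-g_0\|_\infty<\delta,\ \langle g,g_0\rangle>\|g_0\|^2/2\}
\]
is a weak neighborhood of $g_0$ in the ball. If $g=g_u/\sqrt m\in\mathcal N$, translate $u$ to $u'=u-\frac12\sqrt m\,g_0(X)$. Then
\[
\|g_{u'}\|^2\le m\|g-g_0/2\|^2\le\|g_u\|^2-m\|g_0\|^2/4 .
\]
The sign of $u_i$ is unchanged if $g_0(x_i)=0$ or $|g_0(x_i)|\ge2\delta$. Translation preserves volume, so
\[
Q^\beta(g_u/\sqrt m\in\mathcal N)\le\exp\big(-m\|g_0\|^2/8+\beta\,\#\{i:0<|g_0(x_i)|<2\delta\}\big),
\]
which tends to zero almost surely. Finitely many such neighborhoods cover $\mathcal C$.
\end{proof}

\subsection{Short length scales decouple}

\begin{lemma}\label{taper}
There is a function $\omega$ with $\omega(0+)=0$ such that, for each $\eps>0$, some $R\ge1$ satisfies the following for all samples $S$ with $n$ distinct inputs in $\Omega$.
\begin{enumerate}
\item[(a)] Partition $\Omega$ into cubes $U$, and let $n_\partial$ count the inputs within $R/\kappa$ of their boundaries. Then
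\[
\Big|\log Z(K_\kappa,S)-\sum_U\log Z(K_\kappa,S\cap U)\Big|\le2\eps n+2\beta n_\partial .
\]
\item[(b)] If $\kappa\ge\kappa_0\ge R$, then $\log Z(K_\kappa,S)\le\log Z(K_{\kappa_0},S)+\eps n+n\,\omega(\kappa^d/n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We taper the covariance, as in \cite{FGN}. Let $\chi$ be a smooth, real, positive-definite function supported in the unit ball, with $\chi(0)=1$. It is the characteristic function of a random vector $\zeta$ with all moments finite. The kernel $\tilde K_\kappa(x)=K_\kappa(x)\chi(\kappa x/R)$ vanishes for $|x|\ge R/\kappa$, and has spectral density $\E\widehat K_\kappa(\xi-\kappa\zeta/R)$. The function $(\kappa^2+|\xi|^2)^{1/2}$ is $1$-Lipschitz and at least $\kappa$, so
\[
(1+|\zeta|/R)^{-2s}\le\widehat K_\kappa(\xi-\kappa\zeta/R)\big/\widehat K_\kappa(\xi)\le(1+|\zeta|/R)^{2s}.
\]
For large $R$, the spectral densities of $\tilde K_\kappa$ and $K_\kappa$ thus agree within a factor $e^{\eps}$, for all $\kappa$ and $\xi$.

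(a) Delete the $n_\partial$ inputs and replace $K_\kappa$ by $\tilde K_\kappa$. Now $Z$ factorizes over the cubes. Undo both changes in each factor.

(b) On $\Omega\times\Omega$, both tapered kernels equal their $2$-periodizations. By Poisson summation, $\alpha^*K_\kappa[X]\alpha$ is within a factor $e^{2\eps}$ of
\[
\pi^d\sum_{k\in\mathbb Z^d}\widehat K_\kappa(\pi k)\Big|\sum_l\alpha_le^{-i\pi k\cdot x_l}\Big|^2,
\]
and likewise for $\kappa_0$. Restrict to those $\alpha\in\mathbb C^n$ for which the inner sums vanish at the $j-1$ shortest vectors $k$. By the min-max principle, the $j$th largest eigenvalue of $K_\kappa[X]^{-1}K_{\kappa_0}[X]$ is at most $e^{4\eps}(1+C\kappa^2j^{-2/d})^s$. Now \eqref{compare} gives the claim with $2\eps$ in place of $\eps$ and
\[
\omega(t)=\frac s2\int_0^1\log\big(1+C(t/u)^{2/d}\big)\,du .
\]
Starting from $\eps/2$ gives the stated form.
\end{proof}

\subsection{Proof of Theorem~\ref{free}}

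\emph{Constant sources.} Let $P$ be uniform and $\theta$ constant. Put $a_n(\kappa)=\frac1n\E\log Z(K_\kappa,S)\in[-\beta,0]$ for samples of size $n$. By Lemma~\ref{scale}, neither $\bar a=\limsup a_n(\kappa)$ nor $\underline a=\liminf a_n(\kappa)$ depends on $\kappa$.

Fix $0<\eps<1$, the corresponding $R$, and $\kappa_0=R/\eps$. Choose an integer $\ell\ge\eps^{-2}$ with $a_\ell(\kappa_0)\ge\bar a-\eps$ and $\omega(\kappa_0^d/\ell)\le\eps$. For $n=N^d\ell$, Lemma~\ref{taper}(b) gives
\[
a_n(\kappa_0)\ge a_n(N\kappa_0)-2\eps .
\]
Apply Lemma~\ref{taper}(a) with $\kappa=N\kappa_0$ and cubes of side $1/N$, so that $\E n_\partial\le2d\eps n$. Rescaling a cube to $\Omega$ turns $K_{N\kappa_0}$ into a multiple of $K_{\kappa_0}$. The number of inputs in a cube differs from $\ell$ by at most $\sqrt\ell\le\eps\ell$ in expectation. Hence
\[
a_n(N\kappa_0)\ge a_\ell(\kappa_0)-(2+4d\beta+\beta)\eps .
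\]
Consecutive numbers $N^d\ell$ have ratio tending to one, so the bound extends to all large $n$, up to $o(1)$. Thus $\underline a\ge\bar a-O(\eps)$, and the limit exists. Call it $F(\beta,\theta)$.

The function $F$ is even in $\theta$, because $\Pi$ is symmetric. It is $1$-Lipschitz in $\beta$. By coupling labels, it is $\frac\beta2$-Lipschitz in $\theta$. Set $G(\beta,t)=F(\beta,t)+\beta(1-t)/2$.

\emph{General sources.} We must show that $\frac1m\E\log Z\to\int F(\beta,\theta)\,dP$. First let $p$ and $\theta$ be constant on the cubes of a finite grid. By Lemma~\ref{scale}, we may take $\kappa$ so large that the boundary layer of Lemma~\ref{taper}(a) has probability at most $\eps$. That lemma, and the constant case on each rescaled cube, give the claim up to $O(\eps)$. Let $\eps\to0$.

Such sources are dense in total variation. By coupling samples, $\frac1m\E\log Z$ is Lipschitz in total variation, uniformly in $m$. The integral $\int F(\beta,\theta)\,dP$ is also Lipschitz, since $F(\beta,\cdot)$ is bounded and Lipschitz. The claim follows for every source.

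\emph{The critical curve.} Write $\tilde Z=e^{\beta mL_S(h^*)}Z_\beta=\E_\Pi e^{\beta m\Delta(h)}$. For the constant source $\theta=t\ge0$,
\[
\tilde Z=\E_\Pi\exp\Big(-\beta\sum_{i:\,h(x_i)=-1}y_i\Big),\qquad G(\beta,t)=\lim\tfrac1m\E\log\tilde Z .
\]
As $\tilde Z$ is non-increasing in each label, $G$ is non-increasing in $t$. By \eqref{approach} and the variational formula, $G\ge0$. For $t\ge\tanh(\beta/2)$, \eqref{anneal} gives $\E\tilde Z\le1$, so $G=0$. Let $\theta_c(\beta)$ be the first zero of $G(\beta,\cdot)$.

For $t\le\tau=\min\{\frac1{30},\beta/(2C_0)\}$, Lemma~\ref{cheap}(a) with kernel $K_1$ gives $G(\beta,t)\ge\beta\tau-C_0\tau^2>0$. Lemma~\ref{cheap}(b) gives $G(\beta,t)\ge\beta(\frac{1-t}2-\eps)-C_\eps$, so $\theta_c(\beta)\to1$. \qed

\subsection{Proof of Theorem~\ref{where}}

Add to $S$ a set $S'$ of $\lfloor tm\rfloor$ independent inputs from $P(\cdot\mid A)$, labeled by $\sigma h^*$ with $\sigma\in\{\pm1\}$. By Jensen's inequality,
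\begin{equation}\label{insert}
\E\log\tilde Z(S\cup S')-\E\log\tilde Z(S)\ge-\sigma\beta\lfloor tm\rfloor\,\delta_m(A).
\end{equation}
Up to $O(\sqrt m)$ examples in expectation, $S\cup S'$ is an i.i.d.\ sample from a mixture source. Its regression function equals $\theta$ off $A$. On $A$ it equals $h^*\cdot(|\theta|+\sigma t')/(1+t')$, where $t'=t/P(A)$. Suppose that
\begin{equation}\label{push}
(|\theta|+\sigma t')/(1+t')\ge\theta_c(\beta)\quad\text{on }A .
\end{equation}
Then $h^*$ remains optimal, and by Theorem~\ref{free} the left side of \eqref{insert} is $-m\int_AG(\beta,|\theta|)\,dP+o(m)$.

If $|\theta|\ge\theta_c+\eps$ on $A$, take $\sigma=-1$ and $t$ small. Then \eqref{push} holds and the integral vanishes, so $\delta_m(A)\to0$. A set on which $|\theta|>\theta_c$ is an increasing union of such sets, which gives the first claim.

If $|\theta|<\theta_c$ on $A$, take $\sigma=1$ and $t$ large. Then \eqref{push} holds because $\theta_c<1$, and
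\[
\liminf\delta_m(A)\ge\frac1{\beta t}\int_AG(\beta,|\theta|)\,dP>0 .\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{path}}

By \eqref{legendre} and the variational formula,
\[
\inf_QJ_\lambda(Q)=\inf_{\beta\ge0}\Big\{\log(1+e^{-\lambda\beta})-\tfrac\lambda m\log Z_\beta\Big\}.
\]
The expression in braces is $\lambda$-Lipschitz in $\beta$. Since $Z_\beta$ is non-increasing, restricting to $\beta\le B$ changes the infimum by at most $\log(1+e^{-\lambda B})$. So Theorem~\ref{free} can be applied inside the infimum. The identity
\[
\mathrm{kl}\big(L^*\Vert(1+e^{b})^{-1}\big)=bL^*+\log(1+e^{-b})-H(L^*)
\]
then gives $\Gamma_m(\lambda)\to\Gamma(\lambda)$. In particular $\Gamma\ge0$. Also $\Gamma$ is non-increasing, since $J_\lambda$ is non-decreasing in $\lambda$.

(1) For $\lambda<\lambda_c$ we have $\Gamma(\lambda)>0$. Apply Lemma~\ref{general}(ii) with \eqref{disexc}, and Lemma~\ref{vote}.

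(2) Conditioning $\Pi$ on the best of the $m+1$ values of $L_S(h)$ shows that $\inf\Jm_\lambda\ge\inf J_\lambda-\frac\lambda m\log(m+1)$ for every $\lambda$. Take $\lambda_c<\lambda'<\lambda$. For a $\lambda$-rule,
\[
\tfrac{\lambda-\lambda'}m\,\E\KL(Q_S)=\E\Jm_\lambda(Q_S)-\E\Jm_{\lambda'}(Q_S)\le\Gamma_m(\lambda')-\Gamma_m(\lambda)+o(1)\to0 .
\]
By Hoeffding's lemma, $\E_Se^{tm|L_S(h)-L(h)|}\le2e^{mt^2/8}$. So \eqref{DV} gives $\limsup\E_S\E_{Q_S}|L_S(h)-L(h)|\le t/8$ for every $t>0$. Apply Lemma~\ref{general}(i).

(3) Taking $\beta=H'(L^*)/\lambda$ makes the $\mathrm{kl}$ term vanish. So $\Gamma(\lambda)>0$ whenever $P\big(|\theta|<\theta_c(H'(L^*)/\lambda)\big)>0$. This holds for small $\lambda$, since $L^*>0$ and $\theta_c\to1$. Without a Massart margin it holds for every $\lambda$, since $\theta_c>0$. With a margin, Lemma~\ref{general}(iii) gives consistency for large $\lambda$, so $\lambda_c<\infty$ by (1).

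Finally, let $|\theta|$ be constant. Given the inputs, the labels have entropy $mH(L^*)$, and $(1+e^{-\beta})^{-m}Z_\beta$ is a probability distribution on label vectors. Its expected logarithm is therefore at most $-mH(L^*)$, for every $\beta$. By Theorem~\ref{free}, this says that $\Gamma(1)=0$. Hence $\lambda_c\le1$. \qed

\end{document}
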